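# The Price of Saving Storage in Exact Newton Steps for Optimal Control

Claude

*Autonomous unpublished manuscript*

Christianson obtains the Newton direction for an $N$-step optimal control problem, with $p$ controls and $q$ states, by carrying $p+q$ derivative directions through each time step. Checkpointing brings his storage down to order $pN$ and doubles the number of directions. We ask how much of this surcharge is necessary.

We work in exact arithmetic, treat each time step as a black box for Automatic Differentiation, and do not count matrix arithmetic. Suppose that $pN\ge(p+q)^2$ and that $KpN$ stores are available, with $K$ between a large constant and a small multiple of $\min(q,\sqrt{p+q})$. We show that the optimal number of directions per step, for almost all problems with positive definite Hessian, is
$$(p+q)\,(1+\Theta(1/K)).$$

The upper bound needs only nonsingularity conditions, and holds for larger $K$ as well. The lower bound allows any order of visiting the time steps, adaptively chosen directions, and any algebraic encoding of the stored information.

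For large $q$, then, storage of order $pN$ forces a surcharge of a constant fraction, and the fraction tends to zero as soon as the storage grows faster than $pN$.

**1. Introduction.** Let controls $u_0,\dots,u_{N-1}\in R^p$ drive states $x_{i+1}=f_i(x_i,u_i)\in R^q$ from a given $x_0$, with objective
$$z=\sum_{i=0}^{N-1}F_i(x_i,u_i)+F_N(x_N).$$
Write $g$ and $H$ for the gradient and Hessian of $z$ with respect to the controls. The Newton direction $t$ solves $Ht=-g$. Throughout, $r=p+q$.

Christianson [3] implements Pantoja's construction [9] of $t$ by Automatic Differentiation (AD). Call one derivative direction, carried forward and back through one time step, a *probe*. A probe costs about six evaluations of that step. His Algorithm 4.1 makes $r$ probes per step and stores, among other things, a $p\times q$ feedback gain for each step. His Algorithm 5.1 recomputes the gains from checkpoints. It makes $2r+1$ probes per step and, for large $N$, needs about $4pN$ stores.

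We determine what lies between these two algorithms, in the exact black box model of Section 2 and for $pN\ge r^2$.

- For a regular problem with $H$ nonsingular, and $K\le r$, it is enough to have $O(KpN)$ stores and $r+4r/K+5$ probes per step (Proposition 3.3).
- For almost all problems with $H$ positive definite, and $K\le q/500$, an algorithm with $KpN$ stores needs $r+\Omega(r/K)-O(K)$ probes per step (Proposition 5.2).

The closest earlier work is that of Sternberg and Griewank [10][11], who extend Griewank's checkpointing [6] to the three passes of Pantoja's method. Their schedules either keep the record of a step or recompute it. Since $KpN$ stores hold the gains of at most a fraction $K/q$ of the steps, such a schedule makes at least $(2-K/q)r$ probes per step. For $1\ll K\ll q$ our algorithm asymptotically halves this count.

Optimality among schedules therefore does not imply optimality among algorithms. The lower bounds of [2][4] do allow arbitrary adaptive matrix-vector products, but they concern one matrix and do not involve storage. For one positive definite system of order $p$, conjugate gradients need only $p$ products and $O(p)$ stores. The surcharge proved here comes from the coupling of many time steps.

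Several ingredients are borrowed. Marching the state and adjoint equations together is classical shooting; see [12] for a recent use. Lemma 3.1 is a linear analogue of Hellman's time-memory trade-off [7], and is closely related to dead-beat control [8] and to block Krylov representations of an inverse [5]. Charging predictable answers to stored information goes back to Yao [13], and measuring information by the rank of a derivative to Abelson [1].

Section 2 sets out the model. Section 3 gives the algorithm. Section 4 bounds the storage needed to generate several solutions of the linearized equations with few probes. Section 5 shows that an algorithm for a single Newton step can be made to generate several such solutions, and deduces the lower bound. Section 6 says what remains open.

**2. Probes and the Newton Equations.** Let $\bar x_i$ be the adjoint states. Let $J_i=[f'_{x,i}\ \ f'_{u,i}]$, let $W_i$ be the $r\times r$ Hessian of $F_i+\bar x_{i+1}^Tf_i$, and let $D_N=F_N''$. With $v_i=(s_i,t_i)\in R^q\times R^p$, the system $Ht=-g$ is equivalent to
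$$s_{i+1}=J_iv_i,\qquad W_iv_i+J_i^T\lambda_{i+1}=(\lambda_i,-g_i)\qquad(0\le i<N),\tag{1}$$
$$s_0=0,\qquad \lambda_N=D_Ns_N.\tag{2}$$
For any $t$, if $s$ is generated from $s_0=0$ by the first equation in (1), then
$$t^THt=\sum_i v_i^TW_iv_i+s_N^TD_Ns_N.\tag{3}$$

A *homogeneous solution* on steps $a,\dots,b-1$ satisfies (1) on those steps with $g=0$. Multiplying the second equation by $v_i^T$ and summing gives
$$\sum_{i=a}^{b-1}v_i^TW_iv_i=\lambda_a^Ts_a-\lambda_b^Ts_b.\tag{4}$$

*The model.* Write $\theta$ for the collection of all $J_i$ and $W_i$. The *data* are $(\theta,D_N,g)$. Every choice of data arises from a linear-quadratic problem at a point where all the states and adjoints vanish. An algorithm may read $D_N$ and $g$ freely, but learns about $\theta$ only through sweeps.

In a *sweep* of width $w$ at step $i$, the algorithm chooses $w$ *forward queries* $v\in R^r$ and receives the answers $J_iv$. For each $v$ it then chooses a *reverse query* $\mu\in R^q$ and receives $W_iv+J_i^T\mu$. This counts as $w$ probes. It is the doublet calculation of [3, §4], with vector parts of length $w$ and arbitrary seeds.

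Apart from sweeps, an algorithm may use any finite number of exact arithmetic operations, square roots, comparisons and real constants. It may depend on $p,q,N$ in any way. Its *storage* is the largest number of reals that it holds outside a sweep, including the output $t$.

*Regular and generic problems.* We call $\theta$ *regular* if every matrix
$$\begin{bmatrix}f'_{x,i}&f'_{u,i}\\ W_i^{ux}&W_i^{uu}\end{bmatrix}\tag{5}$$
is nonsingular. For example, a sufficiently fine Euler discretization is regular if the derivatives are bounded and the Hessian of the Hamiltonian with respect to $u$ has a bounded inverse.

Given $(s_{i+1},\lambda_{i+1})$, equations (1) determine $v_i$ through the matrix (5). Given $(s_i,\lambda_i)$, they determine $(\lambda_{i+1},t_i)$ through its transpose. So in a regular problem, any value of $(s_i,\lambda_i)$ at one index extends uniquely to a solution of (1).

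Put $\ell=\lceil q/p\rceil$, so that $r/2\le\ell p<r$. We call $\theta$ *generic* if it is regular and every homogeneous solution on $\ell$ consecutive steps $a,\dots,b-1$ has the following two properties.

(G1) If $s_a=s_b=0$, then the solution is zero.

(G2) If $b<N$, $\lambda_a=0$, and $W_b(s_b,t')=(\lambda_b,0)$ for some $t'\in R^p$, then the solution and $t'$ are zero.

**Proposition 2.1.** The generic $\theta$ form an open set of full measure. For generic $\theta$ and $h\ge\ell$, the map $t\mapsto v_h$ defined by $s_0=0$ and $s_{i+1}=J_iv_i$ is onto $R^r$.

Proof: Each condition says that some matrix with entries polynomial in $\theta$ is injective, so one example suffices. Take $W_i=I$ and $f'_{x,i}=I$, and let the columns of the successive $f'_{u,i}$ run cyclically through the unit vectors. This is regular. Under the hypothesis of (G2) we have $t'=0$ and $\lambda_b=s_b$. Under either hypothesis, (4) then forces all $v_i=0$. Hence $\lambda$ is constant and orthogonal to every unit vector, so it vanishes.

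For the second assertion, suppose that $\lambda_h$ is orthogonal to every $s_h$ reachable from $s_{h-\ell}=0$. Then $v_i=0$ and $\lambda_i=[f'_{x,i}]^T\lambda_{i+1}$ define a homogeneous solution on steps $h-\ell,\dots,h-1$. By (G1), $\lambda_h=0$. Thus $s_h$ is arbitrary, and $t_h$ can be chosen independently.

QED

**3. Compression.** Checkpointing rebuilds a whole matrix in order to apply its inverse to one vector. We keep instead a small correction which makes the inverse a polynomial of low degree.

**Lemma 3.1.** Let $E$ be a nonsingular matrix of order $n$, and let $1\le m\le n$. There are a matrix $P$ with $\operatorname{rank}(P-I)\le2n/m$ and a polynomial $\phi$ of degree less than $2m$ such that
$$E^{-1}=\phi(PE)\,P.$$
Together they occupy at most $6n^2/m$ stores.

Proof: By the rational canonical form, $R^n$ is a direct sum of $E$-cyclic subspaces whose minimal polynomials divide one another in succession. The summands of dimension at most $m$ are therefore annihilated by a single polynomial $\psi$ of degree at most $m$, with $\psi(0)\ne0$. On these summands put $\tilde E=E$.

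On a summand of dimension $d>m$ with generator $y$, take the basis $y_j=(E-I)^jy$, $0\le j<d$. Put $\tilde Ey_j=y_j$ if $m$ divides $j+1$ or if $j=d-1$, and put $\tilde Ey_j=Ey_j$ otherwise. Then $(\tilde E-I)^m=0$ on this summand, and $E$ has been altered on at most $\lceil d/m\rceil\le2d/m$ basis vectors.

Hence $P=\tilde EE^{-1}$ has the stated rank property. The polynomial $\psi(x)(x-1)^m$ annihilates $\tilde E=PE$ and has a nonzero constant term, which gives $\phi$. The factors of $P-I$ and the coefficients of $\phi$ need at most $4n^2/m+2m\le6n^2/m$ stores.

QED

The usual construction of the canonical form splits off one cyclic subspace at a time. It finds $P$ and $\phi$ with polynomially many operations and $O(n^2)$ working stores.

Divide the horizon into groups of $\ell$ steps, the last possibly shorter. Consider a group $a,\dots,b-1$, and write $\hat t=(t_a,\dots,t_{b-1})$. Given any $s_a,\hat t,\lambda_b$, run $s_{i+1}=J_iv_i$ forward, and then run $(\lambda_i,e_i)=W_iv_i+J_i^T\lambda_{i+1}$ backward. At two probes per step, this evaluates linear maps
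$$(\hat e,\lambda_a)=E(\hat t,\lambda_b)+E's_a,\qquad s_b=E''(s_a,\hat t).\tag{6}$$
Equations (1) hold on the group exactly when $\hat e=-\hat g$.

The matrix $E$ is square, of order between $r$ and $2r$. A null vector of $E$ gives a homogeneous solution with $(s_a,\lambda_a)=0$, so $E$ is nonsingular for a regular problem.

**Algorithm 3.2** (Newton step with compression)

Choose an integer $K$ with $1\le K\le r$, and put $m=\lceil r/K\rceil$.

Step 1. Take $\lambda_N-D_Ns_N=0$ as the current system of $q$ boundary equations.

Step 2. Treat the groups from last to first, as follows.

For $i$ from $b-1$ down to $a$, obtain $J_i$ and $W_i$ from one sweep of width $r$. Use them to extend the matrices in (6) by one step, and discard them.

Setting $\hat e=-\hat g$ in (6) makes $(s_b,\lambda_b)$ an affine function of $(s_a,\lambda_a)$. Substitute this into the boundary equations.

Apply Lemma 3.1 to $E$. Keep $P$ and $\phi$, and discard $E,E',E''$.

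Step 3. Put $s_0=0$ and solve the boundary equations for $\lambda_0$.

Step 4. Treat the groups from first to last. From $(s_a,\lambda_a)$ calculate
$$(\hat t,\lambda_b)=\phi(PE)\,P\,\big[(-\hat g,\lambda_a)-E's_a\big]$$
by Horner's rule, forming every product with $E$ or $E'$ by probes. Record $\hat t$, and obtain $s_b$ with one further probe per step.

STOP

**Proposition 3.3.** Suppose that the problem is regular, that $H$ is nonsingular and that $pN\ge r^2$. Then Algorithm 3.2 returns the Newton direction using $O(KpN)$ stores and at most $r+4r/K+5$ probes per step.

Proof: By regularity, solutions of the equations in Step 3 correspond one to one with solutions of (1) and (2). There is exactly one because $H$ is nonsingular. By Lemma 3.1, Step 4 reproduces it.

Step 2 makes $r$ probes per step. Step 4 makes at most $2+2(2m-1)+1\le4r/K+5$.

There are at most $2N/\ell\le4pN/r$ groups, and each keeps at most $6(2r)^2/m\le24Kr$ numbers. The output takes $pN$ stores and the working matrices take $O(r^2)$.

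QED

In a nonlinear problem the sweeps also need $x_i$ and $\bar x_{i+1}$. Checkpointing these vectors alone, as in [3, §5], takes $O(q\sqrt N+q\ell)=O(pN)$ stores and a bounded number of evaluations of $z$. At the rates used in [3], the AD cost is therefore $6r+O(r/K)$ evaluations, in place of $12r+15$. The matrix arithmetic is linear in $N$ and polynomial in $r$.

**4. Prediction.** Suppose that the equations (1) allow part of an answer to be predicted before the query is made. That information must have been in store. We show that many answers are predictable in this sense, whatever the order of the queries.

A *triple* consists of three steps $\alpha$, $\beta=\alpha+\ell+1$ and $\gamma=\beta+\ell+1$. Triples are *separate* if their intervals $[\alpha,\gamma]$ are disjoint.

**Proposition 4.1.** Let $\Theta$ be a nonempty open set of generic $\theta$, and let $\mathcal I$ be an interval of steps. Suppose we have $k$ homogeneous solutions on $\mathcal I$, depending smoothly on $\theta\in\Theta$. Write them as the columns of matrices $v_i=(s_i,t_i)$ and $\lambda_i$, and assume that $s_i$ has rank $k$ for $i\in\mathcal I$.

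Consider a procedure which starts from $S$ numbers depending smoothly on $\theta$. It makes a fixed sequence of sweeps, in which each query is a smooth function of those numbers and of earlier answers. Suppose that, for all $\theta\in\Theta$ and $i\in\mathcal I$, the forward queries at step $i$ include the columns of $v_i$ and the reverse queries include the columns of $\lambda_{i+1}$.

If $\mathcal I$ contains $n$ separate triples whose steps receive at most $m$ probes each, then
$$S\ge nk\,(r/3-4m).$$

Proof: Number all the queries, forward and reverse, in the order made. We differentiate with respect to $\theta$ in directions $\delta$ taken from a space which depends on the case. Certain queries are grouped into *channels*. Each channel has a *target* matrix, and each query in it has a vector $y$ on which $\delta$ acts.

*Case A: $p<2q$.* The direction $\delta$ changes $J_i$ arbitrarily at the steps of the triples, and changes nothing else. Each such step has two channels.

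- Channel $i^+$ consists of the forward queries. It has $y=v$, action $\delta\cdot y=\delta J_i\,y$, and target $v_i$.
- Channel $i^-$ consists of the reverse queries. It has $y=\mu$, action $\delta\cdot y=\delta J_i^Ty$, and target $\lambda_{i+1}$.

*Case B: $p\ge2q$.* The direction $\delta$ changes $W_i$ symmetrically at the middle step of each triple, and changes nothing else. Each such step has one channel, consisting of its reverse queries. Here $y$ is the forward vector $v$ of the same probe, the action is $\delta\cdot y=\delta W_i\,y$, and the target is $v_i$.

In either case, suppose that a query and all earlier queries have derivative zero. Then the derivative of its answer is $\delta\cdot y$ if the query belongs to a channel, and is zero otherwise.

For a channel $e$ with target $X_e$, let $V_e(\tau)$ be the span of its vectors among the first $\tau$ queries. Put
$$Z_e(\tau)=\{c\in R^k:X_ec\in V_e(\tau)\}.$$
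The final span $V_e$ has dimension at most $m$ and contains the columns of $X_e$. So $Z_e$ grows to $R^k$. Each query enlarges at most one $Z_e$, by at most one dimension.

Shrink $\Theta$ until the dimensions of all the spaces $V_e(\tau)$ and $V_e(\tau)+\operatorname{range}X_e$ are constant. Fix a point of $\Theta$ at which to differentiate.

*The potential.* Let $\mathcal N(\tau)$ be the space of $\delta$ such that $\delta\cdot y=0$ for all channel queries among the first $\tau$. Let $\mathcal K(\tau)$ be the subspace on which the $S$ initial numbers also have derivative zero. Then
$$\rho(\tau)=\dim\mathcal N(\tau)-\dim\mathcal K(\tau)$$
is the rank of the derivative of those numbers on $\mathcal N(\tau)$. It is nonnegative, nonincreasing and at most $S$. If query $\tau$ lies in a channel and has vector $y$, then
$$\rho(\tau-1)-\rho(\tau)=\dim\big(\mathcal N(\tau-1)\cdot y\big)-\dim\big(\mathcal K(\tau-1)\cdot y\big).\tag{7}$$
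It suffices to find $k$ queries in each triple at which (7) is at least $r/3-4m$.

By induction, for $\delta\in\mathcal K(\tau-1)$ the first $\tau$ queries have derivative zero. It follows that, for every channel $e$,
$$\delta\in\mathcal K(\tau-1),\quad c\in Z_e(\tau)\quad\Longrightarrow\quad(\delta X_e)c\in V_e.\tag{8}$$
Indeed, let the columns of $Y$ be the vectors of $e$ up to time $\tau$. By constancy of rank, a relation $X_ec=Yd$ extends smoothly to nearby $\theta$. Since $\delta Y=0$, differentiation gives $(\delta X_e)c=Y\delta d-X_e\delta c\in V_e$.

Note also what happens when query $\tau$, with vector $y$, brings a new $c$ into $Z_e$. In that event $y\notin V_e(\tau-1)$, and $X_ec\equiv\kappa y$ modulo $V_e(\tau-1)$ for some $\kappa\ne0$. Hence
$$\delta\cdot(X_ec)=\kappa\,\delta\cdot y\qquad\text{for all }\delta\in\mathcal N(\tau-1).\tag{9}$$

*Completion of Case B.* The target $v_\beta$ has rank $k$, so its space $Z_e$ grows $k$ times. Take one such time $\tau$ and a new vector $c$. Differentiating (1) gives
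$$\delta W_\beta\,v_\beta c=-W_\beta(\delta v_\beta)c-J_\beta^T(\delta\lambda_{\beta+1})c+\big((\delta\lambda_\beta)c,\,0\big).$$
By (8) and (9), $\mathcal K(\tau-1)\cdot y$ has dimension at most $m+2q$. On the other hand, $\mathcal N(\tau-1)\cdot y=V_e(\tau-1)^\perp$ has dimension at least $r-m$. So (7) is at least $p-q-2m\ge r/3-2m$.

*Completion of Case A.* Let $a<b$ be neighbouring steps of a triple. Call the channels $a^+$ and $b^-$ *outer* for this pair, and the channels $a^-$ and $b^+$ *inner*.

Consider the vector space whose elements are a homogeneous solution on steps $a+1,\dots,b-1$ together with an arbitrary $t_b\in R^p$. Attach to each channel a boundary value of such an element:
$$a^+:\ s_{a+1},\qquad a^-:\ \lambda_{a+1},\qquad b^+:\ v_b,\qquad b^-:\ (\lambda_b,0)-W_bv_b.$$
One outer value and one inner value determine the element, with one qualification:

- those of $b^-$ and $b^+$ determine it, by regularity;
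- those of $b^-$ and $a^-$ determine it, by (G2);
- those of $a^+$ and $b^+$ determine it, by (G1);
- those of $a^+$ and $a^-$ determine everything except $t_b$, by regularity.

The steps between $a$ and $b$ are not perturbed. So for fixed $c$, the derivative of our solutions, multiplied by $c$, is an element of this space. Its inner values are the vectors $(\delta X_e)c$. By (1), its outer values are
$$J_a(\delta v_a)c+\delta J_a\,v_ac\qquad\text{and}\qquad J_b^T(\delta\lambda_{b+1})c+\delta J_b^T\lambda_{b+1}c.\tag{10}$$

Intersect the spaces $Z$ of the two outer channels and one chosen inner channel. Call a query *predicted* if it lies in an outer channel $e$ and enlarges this intersection. We claim that (7) is at least $q-4m$ at a predicted query.

Take a new vector $c$ in the intersection, and let $\delta$ range over $\mathcal K(\tau-1)$. By (8), the chosen inner value stays in a space of dimension at most $m$. So does the value of the other outer channel: $c$ was already in its space $Z$ at time $\tau-1$, so its $\delta J$ term in (10) vanishes.

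By the list above, the value of $e$ stays in a space of dimension at most $2m$ if $e=a^+$, and at most $2m+p$ if $e=b^-$. Now (8), (9) and (10) give
$$\dim\big(\mathcal K(\tau-1)\cdot y\big)\le3m\quad\text{or}\quad3m+p,\quad\text{respectively.}$$

Since $y\notin V_e(\tau-1)$, there is a vector $\sigma$ orthogonal to $V_e(\tau-1)$ with $\sigma^Ty=1$. Let $w$ be any vector orthogonal to the other channel at the same step. The change $\delta J_a=w\sigma^T$, or $\delta J_b=\sigma w^T$ respectively, lies in $\mathcal N(\tau-1)$ and has $\delta\cdot y=w$. Thus
$$\dim\big(\mathcal N(\tau-1)\cdot y\big)\ge q-m\quad\text{or}\quad r-m,\quad\text{respectively.}$$
This proves the claim, and in Case A we have $q>r/3$.

It remains to count the predicted queries in a triple $\alpha<\beta<\gamma$. Put
$$Z_0=Z_{\beta^+}\cap Z_{\beta^-},\qquad Z_L=Z_0\cap Z_{\alpha^+},\qquad Z_R=Z_0\cap Z_{\gamma^-}.$$
Each starts at zero, because $s_\beta$ has rank $k$, and each grows to $R^k$ in $k$ unit increments. An increment of $Z_L$ occurs at a predicted query unless the query lies in $\beta^+$. An increment of $Z_R$ occurs at a predicted query unless the query lies in $\beta^-$.

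The exceptions occur at distinct queries, and each of them also enlarges $Z_0$. So there are at most $k$ exceptions among the $2k$ increments. The remaining increments occur in $\alpha^+$ or $\beta^-$ for $Z_L$, and in $\beta^+$ or $\gamma^-$ for $Z_R$. These four channels are distinct, so there are at least $k$ distinct predicted queries.

QED

**5. The Lower Bound.** An algorithm for one Newton step produces only one solution. To obtain several, we stop it while some step is still incompletely explored, and restart it with different versions of that step. We must first show that the unexplored directions affect the solution on both sides of the step, however the queries were chosen.

**Lemma 5.1.** Fix $D_N$ and $g$. Let $\Theta$ be a nonempty open set of generic $\theta$ on which $H$ is positive definite and every block $t_i$ of the Newton direction is nonzero. Suppose that an algorithm follows one computation path on $\Theta$, with all computed quantities smooth.

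Suppose that, by some moment between sweeps, a step $h\ge\ell$ has received at most $r-k$ probes, where $1\le k\le q$. Let $V$ be the span of its forward queries so far. Choose $j\in\{h,h+1\}$.

Then there is a point of $\Theta$, near which $\dim V$ is constant, with the following property. There are arbitrarily small symmetric matrices $\Delta_1,\dots,\Delta_k$ vanishing on $V$ such that the replacements $W_h\to W_h+\Delta_\nu$ produce $k$ linearly independent changes of $s_j$.

Proof: Minimize $\frac12t^THt+g^Tt$ subject to $v_h=v$, which is possible for every $v$ by Proposition 2.1. Up to a constant, the minimum is $\frac12v^TAv-b^Tv$. Here $A$ is positive definite, and by (3) neither $A-W_h$ nor $b$ depends on $W_h$. The Newton solution has $v_h=A^{-1}b$, so $b\ne0$.

Write $s_j=Lv_h$, where $L=[I\ \ 0]$ or $L=J_h$. In either case $L$ has rank $q$, in the second by regularity. Let $B$ be either $\operatorname{span}b$ or $\operatorname{range}L^T$. Neither depends on $W_h$.

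Let $y_1,y_2,\dots$ be the forward queries at $h$, and let $V_i$ be the span of the first $i$ of them. Shrink $\Theta$ until all the spaces $V_i$ and $AV_i+B$ have constant dimension. We claim that
$$\dim(AV+B)=\min(r,\ \dim V+\dim B).\tag{11}$$

Suppose that $y_i\notin V_{i-1}$ but $Ay_i\in AV_{i-1}+B$. This then holds throughout $\Theta$. Add to $W_h$ a small symmetric $\Delta$ vanishing on $V_{i-1}$. The queries $y_1,\dots,y_i$ and the space $AV_{i-1}+B$ are unchanged, so $\Delta y_i\in AV_{i-1}+B$. The vectors $\Delta y_i$ span $V_{i-1}^\perp$. Also $AV_{i-1}+V_{i-1}^\perp=R^r$, because $A$ is positive definite. Hence $AV_{i-1}+B=R^r$. Thus every independent query enlarges the sum until it fills $R^r$, which proves (11).

With $B=\operatorname{span}b$, equation (11) shows that $v_h\notin V$. So $\Delta v_h$ ranges over $V^\perp$ as $\Delta$ ranges over the symmetric matrices vanishing on $V$. The derivative of $s_j$ in the direction $\Delta$ is $-LA^{-1}\Delta v_h$. With $B=\operatorname{range}L^T$, equation (11) gives
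$$\dim LA^{-1}V^\perp=\dim(V+A^{-1}B)-\dim V=\min(r-\dim V,\ q)\ge k.$$
Take sufficiently small multiples of $k$ directions whose derivatives are independent.

QED

**Proposition 5.2.** Let $pN\ge r^2$, and let $K$ be an integer with $1\le K\le q/500$. Fix any algorithm in the model of Section 2. For all data with $H$ positive definite, apart from a set of measure zero, the following holds. If the algorithm returns the Newton direction using at most $KpN$ stores, then its average number of probes per step exceeds
$$r+\frac{r}{300000\,K}-505K.$$

Proof: Suppose that the conclusion fails on a set of positive measure. There are countably many finite computation paths, and each fixes the storage and the sequence of sweeps. The data on which a given path is followed, $H$ is positive definite and the output is correct form a semialgebraic set. A semialgebraic set of positive measure contains an open set, and a semialgebraic function is smooth on a dense open subset of an open domain.

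We may therefore fix $D_N$, $g$, one path and an open set $\Theta$ as in Lemma 5.1, on which the output is correct. The path uses at most $KpN$ stores and $N(r+T)$ probes, where
$$T+505K\le\frac{r}{300000\,K}.\tag{12}$$
Put $k=500K$. Note that $k\le q$, and that $N\ge r\ell\ge500\ell$.

*Stopping the algorithm.* By the end of the path, every step $h\ge\ell$ has received more than $r-k$ probes. Otherwise Lemma 5.1 would give two problems with the same answers to all queries and different Newton directions.

Let $h$ be the last of these steps to pass $r-k$ probes, and stop just before the sweep in which it does so. The number of probes still to come is at most
$$N(r+T)-(N-\ell-1)(r-k)\le N(T+k+2).\tag{13}$$

Let $\mathcal I$ be the longer of the intervals $\{\ell,\dots,h-1\}$ and $\{h+1,\dots,N-1\}$. Apply Lemma 5.1, with $j=h$ in the first case and $j=h+1$ in the second. Near the point it provides, the orthogonal projector $\Pi(\theta)$ onto $V^\perp$ is smooth.

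Put $\Delta_0=0$. For $0\le\nu\le k$, obtain $\theta_\nu$ from $\theta$ by adding $\Pi\Delta_\nu\Pi$ to $W_h$. For $\theta$ in a small neighbourhood of our point, all the $\theta_\nu$ lie in $\Theta$. They all lead to the same stored numbers at the stopping moment.

*The $k$ solutions.* Subtract the solution of (1) and (2) for $\theta_0$ from those for $\theta_1,\dots,\theta_k$. The differences are homogeneous solutions on each side of $h$, and they satisfy (2). On a small enough neighbourhood their values $s_j$ are independent.

We check that their values $s_i$ are independent for every $i\in\mathcal I$. Suppose that some combination has $s_i=0$.

- If $i>h$, extend its controls on steps $i,\dots,N-1$ by zero. By (3), (4) and positive definiteness they vanish. Hence $s_N=\lambda_N=0$, and regularity gives $s_{h+1}=0$.
- If $i<h$, the same argument shows that its controls on steps $0,\dots,i-1$ vanish. Hence $s_0=s_\ell=0$, and (G1) with regularity gives $s_h=0$.

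In either case the combination is trivial.

*The procedure.* Start from the stored numbers and the entries of $\Pi$. These are
$$S\le KpN+r^2\le2KpN$$
smooth functions of $\theta$. Run the rest of the algorithm once for each $\theta_\nu$. A sweep for $\theta_\nu$ is simulated by a sweep for $\theta$, adding $\Pi\Delta_\nu\Pi v$ to the reverse answers at step $h$.

From each output, recover $s$ and $\lambda$ with two probes per step. Then form the $k$ differences, and probe each step $i$ with their values of $v_i$ and $\lambda_{i+1}$. This procedure has the form required by Proposition 4.1. By (12) and (13), its total number of probes is at most
$$(k+1)N(T+k+5)\le\frac{501\,Nr}{300000}<\frac{Nr}{576}.$$

*Counting triples.* Put $m=r/24$. Fewer than $N/24$ steps receive more than $m$ probes, and each step belongs to at most three triples. The number of triples in $\mathcal I$ is at least
$$(N-\ell-1)/2-2\ell-2\ge N/4.$$
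So at least $N/8$ triples have at most $m$ probes at each of their steps. Those whose first steps lie in one residue class modulo $2\ell+3$ are separate. The most popular class contains
$$n\ge\frac{N}{8(2\ell+3)}\ge\frac{N}{40\ell}\ge\frac{pN}{40r}$$
of them. Proposition 4.1 now gives
$$2KpN\ge S\ge\frac{nkr}{6}\ge\frac{500}{240}\,KpN,$$
which is a contradiction.

QED

If $K$ is at most a small multiple of $\sqrt r$, the last term in Proposition 5.2 is absorbed by the middle one. Applying Proposition 3.3 with a fixed fraction of $K$ then gives the value $r(1+\Theta(1/K))$ stated at the outset. Some restriction $K=O(q)$ is necessary, since storing all the gains allows $r+1$ probes per step.

Suppose that the first sweep at each step has width $r$, as it does in Algorithm 3.2 and in both AD algorithms of [3]. Then the right side of (13) improves to $N(T+2)$, and the same proof replaces $505K$ by $5$. For such algorithms the bounds match for all $K$ from a large constant up to a small multiple of $q$.

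**6. Conclusions.** Christianson's storage of order $pN$ lies at a threshold. For large $q$, long horizons and almost all positive definite problems, no exact black box algorithm with that much storage can match the leading cost of his fully stored algorithm. With $K$ times as much storage, the relative surcharge in probes falls to $O(1/K)$, and this order is best possible over the range stated.

These are asymptotic results about exact directions, and we have not tried to reduce the large constants in Proposition 5.2. The lower bound does not cover approximate Newton steps, or methods which exploit the code of the $f_i$. Algorithm 3.2 uses shooting and Krylov bases, and we make no claim for its stability in floating point.

Two questions remain. One is whether the term $505K$ can be removed for unrestricted algorithms. The other is whether Proposition 3.3 extends to problems in which the matrices (5) are singular.
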